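# The Worst-Case Expected Cost of the Pivotal Information Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

In Conitzer's state-based model of prediction markets, the pivotal information mechanism pays each agent for the improvement in score that her report makes over everyone else's. Unlike the payments of a market scoring rule, these payments do not telescope. We ask how large their expected total can be when agents report truthfully and their signals are independent given the state. For a binary event, $k$ states, and any proper scoring rule with values in $[0,1]$, the total is at most $\frac12\log_2 k$, for any number of agents. For the quadratic, spherical, logarithmic and zero-one rules, predicting the parity of independent bits is exactly the worst case when $k$ is a power of two. For every proper scoring rule, we determine whether the worst case is $O(\log k)$, and if so we find the coefficient up to an absolute factor. If the whole state is predicted and scores lie in $[0,1]$, the worst case is the entropy of the prior, up to an additive term logarithmic in that entropy.

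## 1 Introduction

A *prediction market* pays agents for information that helps to forecast an event, and whoever runs one needs to know what it will cost. For a market scoring rule [8], the payments telescope, so the number of traders does not matter. Conitzer [4] introduced direct-revelation counterparts of such markets. His marginal and Shapley value information mechanisms also telescope, but they are only ex-interim incentive compatible. His *pivotal information mechanism*, modeled on the Clarke mechanism [3, 7], is ex-post incentive compatible and pays nothing for redundant information. Its total payment is not analyzed in [4].

At first sight, this total can be enormous. Suppose that each of $n$ agents sees a fair bit, and we want to predict the parity of the bits. Every agent is indispensable, so every agent is paid the full value of the forecast. However, this example needs $2^n$ states of the world. Can a large crowd be equally expensive when there are only $k$ states, about which the agents have independent noisy signals? There is reason to worry: even with two states, the last of $n$ noisy signals can carry all of the value (Example 2).

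We show that it cannot. For a binary event and each of four standard scoring rules, the expected total payment is at most $\log_2 k$ times the value of learning one fair bit (Theorem 1). Parity attains this bound. For every proper rule with values in $[0,1]$, the total is at most $\frac12\log_2 k$ (Theorem 2). For an arbitrary proper rule, the worst case is $O(\log k)$ if and only if the rule values perfect information at no more than a constant times Shannon entropy (Theorem 3). With many outcomes and scores in $[0,1]$, noise does make things worse, and the answer is essentially the entropy of the prior (Theorem 4).

Some special cases follow from earlier work. The logarithmic case follows from the submodularity of mutual information for conditionally independent signals [11]; see [2] for the general theory of informational substitutes. Combining this with Pinsker-type bounds on excess risk, as in [18], gives $\frac12\ln k$ for the quadratic rule, where we obtain the sharp $\frac14\log_2 k\approx 0.36\ln k$. For general bounded rules it gives only $\sqrt{(n\ln k)/2}$, which grows with the number of agents. For *deterministic* signals, the bound $\frac12\log_2 k$ follows from an inequality of Hellman and Raviv [10], and it contains the edge-isoperimetric bound for the cube [9]. Our contribution concerns noisy signals.

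For identically distributed signals, the value of one more observation has a long history. Le Cam [12] bounded it uniformly over decision problems, Mammen [13] obtained the order $1/n$ under dimensionality conditions, and Axelrod et al. [1] found sharp rates for many families of distributions. Economists have studied how it vanishes when a fixed signal is replicated [14, 15]. Here, the agents may all differ, their signals may be tuned to $n$, and we seek exact constants. To our knowledge, no bound independent of $n$ was known in this generality for arbitrary bounded rules.

## 2 Background

### 2.1 Proper scoring rules

A scoring rule awards $s(z,x)$ for the forecast $z\in[0,1]$ when the outcome is $x\in\{0,1\}$. Scores are finite, except that $s(0,1)$ and $s(1,0)$ may be $-\infty$. The rule is *proper* if reporting one's belief maximizes one's expected score, not necessarily uniquely. Define

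$$L_1(z)=s(1,1)-s(z,1),\qquad L_0(z)=s(0,0)-s(z,0),$$
$$V(z)=zL_1(z)+(1-z)L_0(z).$$

Thus $V(z)$ is the value of perfect information at belief $z$. We use the following standard facts about proper rules [6, 17]. Both losses are nonnegative, $L_1$ is nonincreasing, and $L_0$ is nondecreasing. The function $V$ is concave, $V(0)=V(1)=0$, and $V'=L_1-L_0$ almost everywhere.

A rule is *symmetric* if $L_0(z)=L_1(1-z)$. Four symmetric examples follow.

| Rule | $L_1(z)$ | $V(1/2)$ |
|---|---|---|
| quadratic | $(1-z)^2$ | $1/4$ |
| spherical | $1-z/\sqrt{z^2+(1-z)^2}$ | $1-1/\sqrt2$ |
| logarithmic | $\ln(1/z)$ | $\ln 2$ |
| zero-one | $1,\frac12,0$ for $z<\frac12$, $z=\frac12$, $z>\frac12$ | $1/2$ |

For the zero-one rule, $V(z)=\min\{z,1-z\}$.

### 2.2 Entropy

We write $H$ for Shannon entropy and $I$ for mutual information, both in nats [5]. We also write

$$\eta(z)=-z\ln z-(1-z)\ln(1-z),\qquad \lambda(z)=\ln\frac{z}{1-z}.$$

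For the logarithmic rule, $V=\eta$.

## 3 State-based model with independent noise

An *instance* consists of a finite set of states $S$, a prior $P$, an event $E\subseteq S$, and $n$ agents. Agent $i$ observes a signal $\theta_i$ from a finite set. Throughout, the signals are independent given the state $\omega$:

$$P(\theta\mid\omega)=\prod_i P(\theta_i\mid\omega).$$

This includes the deterministic signals of [4], where each agent observes a cell of a partition of $S$. Noise can always be absorbed into the state, as is done in [4], but that may increase $|S|$ exponentially in $n$. In our model, only randomness shared between agents needs to be counted in $S$.

Let $x$ be the indicator of $\omega\in E$. Agents report their signals, and the mechanism computes

$$p=P(E\mid\theta),\qquad p_{-i}=P(E\mid\theta_{-i}).$$

The pivotal information mechanism pays agent $i$ the amount $s(p,x)-s(p_{-i},x)$. She cannot affect the second term, so truthful reporting is an ex-post equilibrium [4]. We assume truthful reports.

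**Definition 1** *The* cost *of an instance is the expected total payment,*

$$\Gamma=\sum_{i=1}^n\mathbb E\,[V(p_{-i})-V(p)].$$

*We write $W_s(k)$ for the supremum of $\Gamma$ over all instances with at most $k$ states and any number of agents.*

Each term is nonnegative, because $V$ is concave and $\mathbb E[p\mid\theta_{-i}]=p_{-i}$.

**Example 1** *Let $S=\{0,1\}^n$ with the uniform prior, let $\theta_i=\omega_i$, and let $E$ be the set of states with odd parity. Then $p\in\{0,1\}$ and $p_{-i}=1/2$. Hence $\Gamma=V(1/2)\log_2|S|$.*

**Example 2** *Let $S=\{0,1\}$, $E=\{1\}$, $P(E)=a<1/2$, and $n\ge2$. In state $1$, no agent sees anything. In state $0$, each agent independently sees nothing with probability $r$ and otherwise learns the state. Choose $r$ so that $(1-a)r^{n-1}=a$.*

*Under the zero-one rule, the expected loss with $m$ signals is $\min\{a,(1-a)r^m\}$. So any $n-1$ signals are worthless, while all $n$ are worth $a(1-r)$. The cost is $na(1-r)$, which is $n$ times the value of all the information. It tends to $a\ln\frac{1-a}{a}$ as $n\to\infty$.*

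Example 2 shows that we cannot argue from diminishing returns. Nor can we compare each agent's payment with her payment under the logarithmic rule. A signal that moves the forecast from $1/2$ to $1/2\pm\epsilon$ earns $\epsilon$ under the zero-one rule, but only about $2\epsilon^2$ under the logarithmic rule.

## 4 The cost of predicting an event

### 4.1 A tilted entropy inequality

Our main tool supplies the missing first-order term. We keep the distribution of the signals, but pretend that the event has probability $p+h(p)$ whenever the forecast is $p$. Even under this false model, the signals carry at most $\ln|S|$ nats about the state.

**Lemma 1** *Let $h:[0,1]\to\mathbb R$ satisfy $0\le z+h(z)\le1$ and $h(0)=h(1)=0$. In every instance,*

$$\sum_{i=1}^n\mathbb E\Big[\eta(p_{-i})-\eta(p)+h(p)\big(\lambda(p)-\lambda(p_{-i})\big)\Big]\le\ln|S|,$$

*where the product is read as $0$ when $p\in\{0,1\}$.*

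**Proof**: If $0<p<1$ then $0<p_{-i}<1$, so the expression is well defined. Define a distribution $Q$ on $(\omega,\theta)$ by $Q(\theta)=P(\theta)$ and

$$Q(\omega\mid\theta)=(p+h(p))\,P(\omega\mid\theta,x=1)+(1-p-h(p))\,P(\omega\mid\theta,x=0),$$

omitting any term of weight zero. Because $h(0)=h(1)=0$, the support of $Q$ lies in that of $P$. Put

$$A_i=\mathbb E_Q\ln\frac{P(\omega\mid\theta)}{P(\omega\mid\theta_{-i})}.$$

We first bound $A_i$ from below. Since $x$ is a function of $\omega$,

$$A_i=\mathbb E_Q\ln\frac{P(x\mid\theta)}{P(x\mid\theta_{-i})}+\mathbb E_Q\ln\frac{P(\omega\mid\theta,x)}{P(\omega\mid\theta_{-i},x)}.$$

We have $Q(\omega\mid\theta,x)=P(\omega\mid\theta,x)$. So the second term is an average of relative entropies, and is nonnegative. The first term is

$$\mathbb E\Big[(p+h(p))\ln\frac{p}{p_{-i}}+(1-p-h(p))\ln\frac{1-p}{1-p_{-i}}\Big].$$

Because $\mathbb E[p\mid\theta_{-i}]=p_{-i}$, this equals the $i$th summand in the lemma.

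We now bound $\sum_iA_i$ from above. By Bayes' rule and conditional independence,

$$\frac{P(\omega\mid\theta)}{P(\omega\mid\theta_{-i})}=\frac{P(\theta_i\mid\omega)}{P(\theta_i\mid\theta_{-i})}.$$

The signals have the same distribution under $Q$ as under $P$, so

$$\sum_iA_i=\mathbb E_Q\ln P(\theta\mid\omega)+\sum_iH(\theta_i\mid\theta_{-i}).$$

The first term is at most $-H_Q(\theta\mid\omega)$, by nonnegativity of relative entropy. The second is at most $\sum_iH(\theta_i\mid\theta_1,\dots,\theta_{i-1})=H(\theta)$. Therefore $\sum_iA_i\le I_Q(\omega;\theta)\le\ln|S|$. ∎

Next we choose $h$ to fit the scoring rule. Let $D=\eta-V$, and define

$$\varphi_1(z)=\frac{z}{1-z}\Big(\ln\frac1z-L_1(z)\Big),\qquad \varphi_0(z)=\frac{1-z}{z}\Big(\ln\frac1{1-z}-L_0(z)\Big).$$

The function $V(z)/(1-z)$ is locally Lipschitz on $(0,1)$, with derivative $L_1(z)/(1-z)^2$ almost everywhere. The same identity holds for the logarithmic rule. Since $\lambda'(z)=1/(z(1-z))$, for $y,z\in(0,1)$ we obtain

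$$\frac{D(z)}{1-z}-\frac{D(y)}{1-y}=\int_y^z\varphi_1\,d\lambda.\tag{1}$$

**Lemma 2** *Let $s$ be proper, with $V\le\eta$ everywhere and $V(c)=\eta(c)$ for some $c\in[0,1]$. Suppose that $\varphi_1$ is nondecreasing on $(c,1)$ and $\varphi_0$ is nonincreasing on $(0,c)$. Then $\Gamma\le\ln|S|$ in every instance.*

**Proof**: The function $D$ is nonnegative and vanishes at $0$, $c$ and $1$. It is continuous on $[0,1]$, since $V$ is concave and $0\le V\le\eta$.

On $(c,1)$ we have $0\le\varphi_1\le1$. The upper bound follows from $L_1\ge0$ and $\ln(1/z)\le(1-z)/z$. If $\varphi_1(z)$ were negative, then $\varphi_1$ would be negative throughout $(c,z]$, and letting $y\downarrow c$ in (1) would give $D(z)<0$. Exchanging the two outcomes shows that $0\le\varphi_0\le1$ on $(0,c)$. Define

$$h(y)=\begin{cases}(1-y)\varphi_1(y)&c<y<1\\-y\varphi_0(y)&0<y<c\\0&y\in\{0,c,1\},\end{cases}\qquad K(y,z)=\begin{cases}\frac{1-y}{1-z}D(z)&c<z<1\\\frac yzD(z)&0<z<c\\0&z\in\{0,c,1\}.\end{cases}$$

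Then $h$ satisfies the conditions of Lemma 1. We claim that every possible value $(y,z)$ of $(p,p_{-i})$ satisfies

$$D(y)-K(y,z)\le h(y)\big(\lambda(y)-\lambda(z)\big).\tag{2}$$

If $y\in\{0,c,1\}$, this says only that $K\ge0$. Suppose that $c<y<1$, so that $0<z<1$. If $z\ge c$, then (1) and the monotonicity of $\varphi_1$ give

$$\frac{D(z)}{1-z}-\frac{D(y)}{1-y}\ge\varphi_1(y)\big(\lambda(z)-\lambda(y)\big).$$

Multiplying by $1-y$ gives (2). If $z<c$, compare with the case $z=c$ just proved. The left side of (2) is no larger, because $K(y,z)\ge0=K(y,c)$. The right side is no smaller, because $h(y)\ge0$. The case $0<y<c$ follows by exchanging the outcomes.

Finally, $K$ is affine in its first argument and $K(z,z)=D(z)$. Hence $\mathbb E K(p,p_{-i})=\mathbb E D(p_{-i})$. Taking expectations in (2) and substituting $D=\eta-V$ yields

$$\mathbb E[V(p_{-i})-V(p)]\le\mathbb E\Big[\eta(p_{-i})-\eta(p)+h(p)\big(\lambda(p)-\lambda(p_{-i})\big)\Big].$$

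Now sum over $i$ and apply Lemma 1. ∎

### 4.2 Rules for which parity is the worst case

We need one elementary identity. In terms of the odds $u=z/(1-z)$,

$$\frac{d}{du}\Big(u\ln\frac1z\Big)=\beta(z),\qquad\text{where }\ \beta(z)=\ln\frac1z-(1-z)=\sum_{j\ge2}\frac{(1-z)^j}{j}>0.\tag{3}$$

**Theorem 1** *Let $s$ be a symmetric proper rule with $M=V(1/2)>0$. Suppose that*

$$\frac{z}{1-z}\Big(M\log_2\frac1z-L_1(z)\Big)\ \text{ is nondecreasing on }(1/2,1).\tag{4}$$

*Then*

$$M\lfloor\log_2k\rfloor\le W_s(k)\le M\log_2k.$$

*The quadratic, spherical, logarithmic and zero-one rules all satisfy (4).*

**Proof**: The lower bound is Example 1. For the upper bound, scale $s$ so that $M=\ln2$. Then $D(1/2)=0$, and the function in (4) is $\varphi_1$. Symmetry gives $L_1(1/2)=\ln2$. As $L_1$ is nonincreasing, the right limit of $\varphi_1$ at $1/2$ is nonnegative, so $\varphi_1\ge0$ on $(1/2,1)$. By (1), $D\ge0$ on that interval. Also $D(z)=D(1-z)$ and $\varphi_0(z)=\varphi_1(1-z)$. Thus Lemma 2 applies with $c=1/2$, and gives $\Gamma\le\ln|S|=M\log_2|S|$.

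For the logarithmic rule, the function in (4) is zero. For the other three, by (3) it suffices to show that $zL_1(z)/(1-z)$ is nonincreasing on $(1/2,1)$. This ratio is $z(1-z)$ for the quadratic rule and $0$ for the zero-one rule. For the spherical rule, write $(1-z)/z=\tan\alpha$, where $\alpha\in(0,\pi/4)$ decreases with $z$. The ratio is $(1-\cos\alpha)/\tan\alpha$. Its derivative in $\alpha$ is $(\cos^2\alpha+\cos\alpha-1)/(1+\cos\alpha)$, which is positive. ∎

In particular, suppose that the signals are independent given the outcome itself, so that $k=2$. For these four rules, the worst-case cost is then $\max_zV(z)$. This is also the worst-case expected cost of the marginal information mechanism, so ex-post incentive compatibility adds nothing to the worst case.

### 4.3 Bounded scoring rules

**Theorem 2** *If $s$ is proper and takes values in $[0,1]$, then $W_s(k)\le\frac12\log_2k$. The zero-one rule attains this bound when $k$ is a power of two.*

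**Proof**: Comparing the truthful forecast with the forecasts $0$ and $1$ gives $V(z)\le\min\{z,1-z\}$. So $V$ is a continuous concave function that vanishes at both endpoints. Such a function has the representation

$$V(z)=\int_{(0,1)}\min\{(1-\tau)z,\ \tau(1-z)\}\,\nu(d\tau),$$

where $\nu=-V''$ is a nonnegative measure. (This is Schervish's decomposition into threshold decisions [17].) Divide by $z$ and let $z\downarrow0$. Monotone convergence gives $\int(1-\tau)\,d\nu\le1$. Similarly, $\int\tau\,d\nu\le1$.

Fix $\tau$. Form a new instance by multiplying the prior by $1-\tau$ on $E$ and by $\tau$ off $E$, leaving $P(\theta\mid\omega)$ unchanged. The normalizing constant is

$$Z_\tau=(1-\tau)P(E)+\tau(1-P(E)).$$

For any set $C$ of agents, the sum

$$\sum_{\theta_C}\min\{(1-\tau)P(x=1,\theta_C),\ \tau P(x=0,\theta_C)\}$$

is $Z_\tau$ times the expected zero-one loss of $C$ in the new instance. Hence $\Gamma=\int Z_\tau\Gamma_\tau\,d\nu$, where $\Gamma_\tau$ is the cost of the new instance under the zero-one rule. Theorem 1 gives $\Gamma_\tau\le\frac12\log_2|S|$, and $\int Z_\tau\,d\nu\le1$. Example 1 gives equality. ∎

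### 4.4 Arbitrary scoring rules

For a proper rule $s$, let

$$\kappa(s)=\sup_{0<z<1}\frac{V(z)}{\eta(z)}\in[0,\infty].$$

This number involves only a single, perfectly informed agent. Nevertheless, it controls the cost of every crowd.

**Theorem 3** *For every proper rule $s$,*

$$W_s(k)\le15\,\kappa(s)\ln k\quad\text{for all }k\ge2,\qquad\text{and}\qquad\liminf_{k\to\infty}\frac{W_s(k)}{\ln k}\ge\frac{\kappa(s)}2.$$

*In particular, $W_s(k)=O(\log k)$ if and only if $\kappa(s)<\infty$.*

**Proof**: For the upper bound we may assume $0<\kappa<\infty$. Define

$$s^-(z,x)=s(\min\{z,\tfrac12\},x),\qquad s^+(z,x)=s(\max\{z,\tfrac12\},x).$$

The rule $s^-$ is proper. Indeed, the advantage of reporting $1/2$ over any $y\le1/2$ is affine in the belief, and it is nonnegative at the beliefs $1/2$ and $1$. Likewise $s^+$ is proper. Since $s=s^-+s^+-s(\frac12,\cdot)$, the cost under $s$ is the sum of the costs under $s^-$ and $s^+$. By exchanging the outcomes, it suffices to bound the cost under $s^-$ by $7.5\kappa\ln|S|$.

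The losses of $s^-$ are

$$L_1^-(z)=L_1(\min\{z,\tfrac12\})-L_1(\tfrac12),\qquad L_0^-(z)=L_0(\min\{z,\tfrac12\}).$$

These are at most the losses of $s$, so $V^-\le\kappa\eta$. Consider the rule $s^-/(7.5\kappa)$, and let $\ell=L_1^-/(7.5\kappa)$ be its loss on outcome $1$.

We claim that $\ell\le\beta$. For $z\ge1/2$ we have $\ell(z)=0$. For $z<1/2$, put $w=1-z$. The inequality $\ln(1/w)\le(1-w)/\sqrt w$ gives

$$7.5\,\ell(z)\le\frac{\eta(z)}z=\beta(z)+w+\frac wz\ln\frac1w\le\beta(z)+w+\sqrt w.$$

By the series in (3), the ratio $(w+\sqrt w)/\beta(z)$ decreases in $w$. At $w=1/2$ it is less than $6.5$. This proves the claim.

Now regard all functions as functions of the odds. Since $\ell$ is nonincreasing, for $u<u'$ we have

$$u'\ell(u')-u\ell(u)\le(u'-u)\ell(u')\le\int_u^{u'}\ell\le\int_u^{u'}\beta.$$

By (3), $\varphi_1=u\ln(1/z)-u\ell$ is therefore nondecreasing on $(0,1)$. Lemma 2 applies with $c=0$, and gives the upper bound.

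For the lower bound, fix $0<z<z'<1/2$ and let $n=\lfloor\ln k/\eta(z')\rfloor$. Let $S$ consist of the vectors in $\{0,1\}^n$ with at most $z'n$ ones. Then $|S|\le e^{n\eta(z')}\le k$. Draw independent bits with mean $z$, conditioned on the vector lying in $S$. Agent $i$ sees bit $i$, and $E$ is the event of odd parity. Thus $V(p)=0$.

If the other agents see at most $z'n-1$ ones, then $p_{-i}=z$ when that number is even, and $p_{-i}=1-z$ when it is odd. Each of these two cases has probability tending to $1/2$. Hence

$$\liminf_{k\to\infty}\frac{W_s(k)}{\ln k}\ge\frac{V(z)+V(1-z)}{2\eta(z')}.$$

Let $z'\downarrow z$ and take the supremum over $z$, using the continuity of $V$ at $1/2$. ∎

### 4.5 Realized payments

The bounds above concern expectations, and for general bounded rules this cannot be avoided. It does not even help to switch to another *Groves* mechanism, that is, one that pays agent $i$ the amount $s(p,x)-g_i(\theta_{-i},x)$ for some function $g_i$.

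**Proposition 1** *Let $s$ be the zero-one rule. For every odd $n$, there is a two-state instance with $n$ agents in which every Groves mechanism with nonnegative expected total payment pays a total of at least $\sqrt{n/32}$ with positive probability.*

**Proof**: Let $x$ be a fair bit, and let each binary signal independently equal $x$ with probability $(1+\epsilon)/2$. Put $\sigma_i=1$ if $\theta_i=x$, and $\sigma_i=-1$ otherwise. Then $s(p,x)=(1+\mathrm{Maj}(\sigma))/2$.

Let $T$ be the total payment, and let $\chi=\prod_i(\sigma_i-\epsilon)$. Since $\mathbb E[\chi\mid\theta_{-i},x]=0$ for every $i$,

$$(1+\epsilon)^n\,\mathbb E|T|\ge|\mathbb E[T\chi]|=\frac n2\,\big|\mathbb E[\mathrm{Maj}(\sigma)\chi]\big|.$$

As $\epsilon\to0$, the last expectation tends to the top Fourier coefficient of majority. Its absolute value is $2^{1-n}\binom{n-1}{(n-1)/2}$ [16, Section 5.3], which exceeds $1/\sqrt{2n}$. So for small $\epsilon>0$, we have $\mathbb E|T|\ge\sqrt{n/8}$ regardless of the $g_i$. If $\mathbb ET\ge0$, then $\mathbb E\max\{T,0\}\ge\frac12\mathbb E|T|\ge\sqrt{n/32}$. ∎

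## 5 Predicting the whole state

Now let forecasts be distributions on $S$, scored against the true state by a proper rule with values in $[0,1]$. Every decision problem with utilities in $[0,1]$ gives such a rule, by taking the best action for the reported distribution. The cost is

$$\Gamma=\sum_i\mathbb E\big[s(P(\cdot\mid\theta),\omega)-s(P(\cdot\mid\theta_{-i}),\omega)\big].$$

With deterministic signals, the bound $\frac12\log_2|S|$ still holds. The other agents can guess $\theta_i$ with error probability at most $H(\theta_i\mid\theta_{-i})/(2\ln2)$ [10], and these entropies sum to at most $H(\theta)\le\ln|S|$. With noise, however, the worst case rises from about $0.72\ln|S|$ to $(1-o(1))\ln|S|$.

The upper bound below replaces a missing signal by a synthetic one, as in [12, 1]. We synthesize it from the *earlier* signals only, which makes the likelihood ratios telescope.

**Theorem 4** *Let $P$ be a prior with entropy $H$. For every proper rule with values in $[0,1]$, and any $n$ signals that are independent given the state,*

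$$\Gamma\le n\Big(1-\sum_\omega P(\omega)^{1+1/n}\Big)\le H.$$

*Conversely, for every prior there are such a rule and such signals, for some $n$, with*

$$\Gamma\ge H-4\ln(H+4)-6.$$

**Proof**: Let $f(\theta,\omega)=s(P(\cdot\mid\theta),\omega)$, using an arbitrary forecast when $P(\theta)=0$. Knowing $\theta_{-i}$, one can draw $\theta_i'$ from the distribution of $\theta_i$ given $\theta_1,\dots,\theta_{i-1}$, and forecast as if $\theta_i'$ were genuine. By properness and $f\ge0$,

$$\mathbb E\,s(P(\cdot\mid\theta_{-i}),\omega)\ge\mathbb E f(\theta_i',\theta_{-i},\omega)\ge\mathbb E[f(\theta,\omega)R_i],$$

where

$$R_i=\frac{P(\theta_i\mid\theta_1,\dots,\theta_{i-1})}{P(\theta_i\mid\omega)}.$$

We have $\prod_iR_i=P(\theta)/P(\theta\mid\omega)\ge P(\omega)$. The inequality of arithmetic and geometric means, together with $0\le f\le1$, gives

$$\Gamma\le\mathbb E\Big[f\sum_i(1-R_i)\Big]\le\mathbb E\big[n(1-P(\omega)^{1/n})\big]\le\mathbb E\ln\frac1{P(\omega)}=H.$$

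For the converse, let $e^{-b}$ be the largest prior probability, and let $0<\delta\le1/4$. We first construct a decision problem, and signals for each $n$, such that

$$\liminf_{n\to\infty}\Gamma\ge(1-4\delta)\big(b-3\ln(1/\delta)\big).\tag{5}$$

Put $q=e^{-b}/\delta^3$. If $q\ge1$, then (5) is trivial, so assume $q<1$. Let $c=(1-2\delta)q$. An action is a function $a:S\to[0,1]$ with $\sum_\omega P(\omega)a(\omega)\le c$, and its utility is $a(\omega)$. Each agent's signal is a random subset of $S$. It contains the true state, and contains each other state independently with probability $q^{1/n}$.

Given $m$ signals with intersection $A$, the posterior is $P(\cdot\mid A)$, and the best action earns $\min\{P(A),c\}/P(A)$. With $t=q^{m/n}$, the intersection equals $A$ with probability $P(A)\,t^{|A|-1}(1-t)^{|S|-|A|}$. So the expected utility is $g(t)/t$, where

$$g(t)=\mathbb E\min\{P(A_t),c\}$$

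and $A_t$ contains every state independently with probability $t$. The function $g$ is a polynomial. Therefore

$$\Gamma=n\Big(\frac{g(q)}q-\frac{g(q^{1-1/n})}{q^{1-1/n}}\Big)\longrightarrow\Big(\frac{g(q)}q-g'(q)\Big)\ln\frac1q.$$

The random variable $P(A_q)$ has mean $q$ and variance at most $qe^{-b}=\delta^3q^2$. By Chebyshev's inequality, it falls below $(1-\delta)q$ with probability at most $\delta$. Thus $g(q)/q\ge(1-\delta)(1-2\delta)\ge1-3\delta$. Moreover,

$$g'(q)=\sum_\omega\mathbb E\big[\min\{P(A_q\cup\{\omega\}),c\}-\min\{P(A_q\setminus\{\omega\}),c\}\big].$$

The difference in brackets is at most $P(\omega)$. It vanishes when $P(A_q)\ge(1-\delta)q$, because $P(\omega)\le\delta q$. Hence $g'(q)\le\delta$, which proves (5).

To pass from $b$ to $H$, divide the states of positive probability into levels according to $J=\lfloor\ln(1/P(\omega))\rfloor$. Reveal $J$ to every agent, and use the construction separately within each level. An action now specifies one action per level. For $n\ge2$, the cost is the average of the costs of the levels.

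The conditional prior on level $j$ has parameter $b_j\ge j+\ln P(J=j)$. A nonnegative integer random variable with mean $\mu$ has entropy at most $1+\ln(1+\mu)$, and $H-1\le\mathbb EJ\le H$. Hence

$$\mathbb E\,b_J\ge\mathbb EJ-H(J)\ge H-2-\ln(1+H).$$

Take $\delta=1/(H+4)$, so that $4\delta H\le4$. Averaging (5) over the levels gives

$$\liminf_{n\to\infty}\Gamma\ge H-6-\ln(1+H)-3\ln(H+4).$$

This is strictly greater than the stated bound, so a large enough $n$ suffices. ∎

The first upper bound is attained when the state is uniform on $\{1,\dots,m\}^n$, each agent sees one coordinate, and the task is to guess the state. Also, in Example 2 the limiting cost is asymptotic to $H$ as $a\to0$. So in Theorem 2, $\log_2k$ cannot be replaced by the entropy of the prior in bits.

## 6 Future research

Theorem 3 leaves a constant-factor gap for rules outside the scope of Theorem 1, and it would be interesting to find the exact coefficient for every rule. We do not know whether the logarithmic correction in Theorem 4 is necessary. Proposition 1 uses a discontinuous rule, and for smooth rules one might hope for tail bounds on the realized total that are independent of $n$. Finally, our bounds count all shared randomness as part of the state. In practice, one would want bounds that change gradually as the agents' noise becomes correlated.
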